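# Correlated rounding lowers the error floor: randomized Kaczmarz with integer, sparse and randomly rotated rows

Claude

*Autonomous unpublished manuscript*

## Abstract

When the iterate of randomized Kaczmarz is stochastically rounded coordinate by coordinate, the known error bound is proportional to the Demmel condition number $\tilde\kappa$. We ask how much of this is forced by the storage. We keep the iteration, store the iterate on an unbounded grid of spacing $h$, and allow every unbiased way of rounding to that grid. If the rows are multiples of integer vectors of length at most $H$, rounding only the step length keeps each component within $hH/2$ of the exact iteration in root mean square, whatever $\tilde\kappa$ is. For real rows with at most $s\ge2$ nonzero entries of comparable size, and coordinate spacings drawn once at random from $[h,2h]$, an explicit rule lowers the exponent of the condition number from $1$ to $1-1/s$, with a logarithmic factor if $s=2$. For rows without integer relations, Gaussian data and sufficiently fine grids, we prove a determinantal lower bound on the rounding error of every unbiased rule. It holds in the long run for overdetermined inconsistent systems, and during the transient for consistent systems with no parallel or orthogonal rows. In this sense the exponent $1-1/s$ is sharp. For Haar random right singular vectors the bound is attained with high probability, in time average and up to a factor that depends only on the sampling probabilities. The best rule then replaces the arithmetic mean of the eigenvalues of a noise amplification matrix by their geometric mean.

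**Keywords:** randomized Kaczmarz; stochastic rounding; correlated rounding; low precision; geometry of numbers

**MSC:** 65F10, 65G50, 11H31, 60G42

## 1 Introduction

A step of the randomized Kaczmarz method [1] adds a multiple of one row of $A$ to the iterate. If the iterate is kept in a short format, each step commits a rounding error that the iteration may remember for $\tilde\kappa^2$ steps, where $\tilde\kappa=\|A\|_F\|A^+\|$. For deterministic rounding with unit roundoff $u$, Dereziński, Epperly, Needell and Xue [2] bounded the resulting floor by a multiple of $\tilde\kappa^2u\|x_\star\|$. Chang [3] showed that stochastic rounding (SR), applied independently to each coordinate, gives order $\tilde\kappa u\|x_\star\|$ when $\tilde\kappa u<\frac12$, and derived a trace formula for the floor. Both papers improve the accuracy further by iterative refinement, which needs a second vector and a restriction on $\tilde\kappa$.

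Chang observes that rounding errors and an inconsistent right-hand side have the same effect on the residual but different effects on the forward error. The former are spread over all coordinates, while the latter acts along the sampled row. This spreading is a choice. The format requires only that the next iterate be a grid point, and unbiasedness only that it have the right mean. We therefore ask: *among all unbiased ways of rounding a Kaczmarz step, which leaves the smallest error, and must the condition number appear in it?* We have not found this question in [2,3] or in the survey [4].

The closest results come from two other fields. In discrete load balancing, two nodes average their tokens and round the transferred amount at random. This is Kaczmarz for rows with one entry $1$ and one entry $-1$, and Sauerwald and Sun [5] bounded its deviation from the continuous process independently of the spectral gap. Our proof of Theorem 1 extends their telescoping argument. In quantization theory, determinants describe the best distortion for rounding a single vector [6]. Keung et al. [7], for example, obtain a geometric mean for error feedback with an optimized rotation, assuming white rounding errors. In an iteration, however, the rule influences its own later inputs, so a lower bound must exclude that it steers them towards the grid. The recent lower bounds of Kim and Park [8] for gradient descent concern coordinatewise SR only.

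Let $R_t$ be the mean squared distance between the rounded and the exact iterate after $t$ steps, on a grid of spacing $h$. We prove the following.

1. If the rows are multiples of integer vectors of length at most $H$, one random number per step gives $R_t\le nh^2H^2/4$, with sub-Gaussian tails in each component (Theorem 1). For the second-difference matrix and suitable $b$, the root-mean-square floor drops from at least $hn^2/23$ to at most $h\sqrt{3n/2}$ (Proposition 1).

2. For real rows with at most $s\ge2$ nonzero entries of comparable size, on a randomly scaled grid, $R_t^{1/2}$ grows at most like $\tilde\kappa^{1-1/s}h$, up to a logarithm for $s=2$ (Theorem 2).

3. For rows without integer relations, Gaussian data and small $h$, every unbiased rule has a time-averaged $R_t$ of order at least $nh^2\det(W)^{1/n}$, in the two regimes of Theorem 3. Here $W$ is the amplification matrix of Section 2. The exponent in item 2 is therefore sharp (Corollary 2).

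4. For Haar random right singular vectors, with high probability some rule attains this order in time average. In the inconsistent regime of item 3, coordinatewise SR has order $h^2\operatorname{tr}W$ (Theorem 4).

**Table 1.** Closest work. Dimension factors and logarithms are omitted.

| Work | Rounding | Rows | Error bound |
|---|---|---|---|
| Dereziński et al. [2] | deterministic | general | $\tilde\kappa^2u$ |
| Chang [3] | coordinatewise SR | general | $\tilde\kappa u$ |
| Sauerwald, Sun [5] | rounded transfers | graph edges | $h$ |
| This paper | along the row | integer | $Hh$ |
| This paper | row-adapted basis, scaled grid | $s$-sparse, comparable entries | $\tilde\kappa^{1-1/s}h$ |
| This paper | best unbiased rule | randomly rotated | $\det(W)^{1/(2n)}h$, time average |

Section 2 sets up the model. Sections 3–6 treat the four results in turn, Section 7 discusses their use, and Section 8 concludes. Two longer proofs are deferred to Appendix A.

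## 2 Setting

Let $A\in\mathbb R^{m\times n}$, $n\ge2$, have full column rank and nonzero rows $a_i^T$, and let $x_\star=A^+b$. Put
$$\bar a_i=\frac{a_i}{\|a_i\|},\qquad P_i=\bar a_i\bar a_i^T,\qquad p_i=\frac{\|a_i\|^2}{\|A\|_F^2},\qquad S=\sum_ip_iP_i .$$
Then $\lambda_{\min}(S)=\tilde\kappa^{-2}$. The iterate is stored on the grid $h\Gamma$, where $\Gamma=\mathbb Z^n$ unless stated otherwise. This describes a fixed-point format without overflow, and Corollary 1 treats floating point.

We start from $\hat x_0=0$. At step $k$ the row $i=i_k$ is drawn with probability $p_i$, independently of everything before, and
$$v_k=\hat x_k+\frac{b_i-a_i^T\hat x_k}{\|a_i\|^2}\,a_i,\qquad \hat x_{k+1}=v_k+\delta_k\in h\Gamma .\tag{1}$$
As in [3], $v_k$ is taken to be exact. Let $\mathcal G_k$ be generated by $b$, the rows $i_0,\dots,i_k$ and the rounding decisions before step $k$.

An *unbiased rule* is any choice of square-integrable $\delta_k$ in (1) with $\mathbb E[\delta_k\mid\mathcal G_k]=0$. It may depend on $A$, $b$, $h$ and the whole past. For a real $\theta$, $\operatorname{SR}(\theta)$ denotes $\lfloor\theta\rfloor+1$ with probability $\theta-\lfloor\theta\rfloor$ and $\lfloor\theta\rfloor$ otherwise. *Coordinatewise SR* applies this independently to the components of $v_k/h$.

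Let $x_k'$ be the exact iterates for the same rows, and put $d_k=\hat x_k-x_k'$. Then $d_0=0$ and
$$d_{k+1}=(I-P_{i_k})d_k+\delta_k.\tag{2}$$
We study the *rounding term* and its time average,
$$R_t=\mathbb E\|d_t\|^2,\qquad \bar R_T=\frac1T\sum_{t<T}R_t.$$
Put $\mathcal M(X)=\sum_ip_i(I-P_i)X(I-P_i)$. By [3, Cor. 2(b)], whose proof uses only unbiasedness and (2),
$$\mathbb E\|\hat x_t-x_\star\|^2=\mathbb E\|x_t'-x_\star\|^2+R_t,\qquad R_t=\sum_{k<t}\mathbb E\big[\delta_k^T\mathcal M^{t-1-k}(I)\,\delta_k\big].\tag{3}$$
For a consistent system the floor is therefore $\limsup_tR_t$.

Define the *amplification matrix*
$$W=\sum_{l\ge0}\mathcal M^l(I).$$
We write $\|y\|_Q^2=y^TQy$ and $T_0=\lceil\tilde\kappa^2\rceil$. Let $\ell_i=a_i^T(A^TA)^{-1}a_i$ and $\mu=\max_i\ell_i/p_i$.

**Lemma 1.** *(a) We have $I\preceq W\preceq\tilde\kappa^2I$, $\operatorname{tr}(SW)=n$ and $\frac12S^{-1}\preceq W\preceq\frac12(S^{-1}+\mu I)$. If $\ell_i=np_i$ for all $i$, then $W=\frac12(S^{-1}+nI)$.*

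*(b) If an unbiased rule satisfies $\mathbb E[\delta_k\delta_k^T\mid\mathcal G_k]\preceq C_{i_k}$ for fixed matrices $C_i$, then $R_t\le\sum_ip_i\operatorname{tr}(WC_i)$ for all $t$.*

*(c) For every unbiased rule and every $T$,*
$$\sum_{t<T}R_t\le\sum_{k<T}\mathbb E\|\delta_k\|_W^2\le2\sum_{t<T+T_0}R_t .$$

*Proof.* The map $\mathcal M$ preserves order and is self-adjoint for the trace inner product. Also $\mathcal M(I)=I-S\preceq(1-\tilde\kappa^{-2})I$. This gives the first bounds on $W$, as well as $\sum_l\mathcal M^l(S)=I$ and hence $\operatorname{tr}(SW)=n$. For $X=\frac12S^{-1}$ we compute $X-\mathcal M(X)=I-\frac12\sum_i\ell_iP_i$. Hence
$$W=\tfrac12S^{-1}+\tfrac12\sum_l\mathcal M^l\Big(\sum_i\ell_iP_i\Big).$$
The inner sum lies between $0$ and $\mu S$, and it equals $nS$ if $\ell_i=np_i$. This proves (a).

Part (b) and the first inequality of (c) follow from (3). Finally, $\mathcal M(W)=W-I\preceq(1-\tilde\kappa^{-2})W$, so
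$$\sum_{l<T_0}\mathcal M^l(I)=W-\mathcal M^{T_0}(W)\succeq\tfrac12W.$$
Summing (3) over $t<T+T_0$ gives the second inequality of (c). □

Part (a) is a dual form of [3, Thm. 3]. When $\ell_i=np_i$, the law $\frac{\eta}{2n}(\|A\|_F^2\|A^+\|_F^2+n^2)$ of [3] for isotropic noise of total variance $\eta$ equals $\frac\eta n\operatorname{tr}W$. In contrast, $\operatorname{tr}(SW)=n$ says that unbiased noise along the sampled row is amplified by $n$ on average, regardless of the conditioning. The rules of Sections 3 and 4 exploit this identity.

## 3 Rounding along the row

Suppose that each $a_i$ is a multiple of a vector $z_i\in\mathbb Z^n$ with $\|z_i\|\le H$. This covers incidence matrices, constant-coefficient stencils with small integer weights, and rows quantized to a few bits. With $i=i_k$, we round the step length and nothing else:
$$\theta_k=\frac{b_i-a_i^T\hat x_k}{h\,a_i^Tz_i},\qquad \hat x_{k+1}=\hat x_k+h\operatorname{SR}(\theta_k)\,z_i.\tag{4}$$
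Since $v_k=\hat x_k+h\theta_kz_i$, this is an unbiased rule.

**Theorem 1 (integer rows).** *For the rule (4) and all $b$, $t$ and $w\in\mathbb R^n$,*
$$\mathbb E\exp(w^Td_t)\le\exp\big(h^2H^2\|w\|^2/8\big).$$
*Consequently*
$$\mathbb E[d_td_t^T]\preceq\tfrac14h^2H^2I,\qquad R_t\le\tfrac14nh^2H^2,\qquad \mathbb P(|d_{t,j}|\ge\lambda hH)\le2e^{-2\lambda^2}\quad(\lambda>0).$$
*Moreover, $d_t$ lies in the range of $A^T$. All of this remains true for $A$ of any rank and for any sequence of rows that is independent of the random numbers used for rounding.*

*Proof.* Condition on the rows, and put $\varepsilon_k=\operatorname{SR}(\theta_k)-\theta_k$. Define $y_t=w$ and $y_k=(I-P_{i_k})y_{k+1}$ for $k<t$. By (2),
$$w^Td_t=\sum_{k<t}c_k\varepsilon_k,\qquad c_k=h\,z_{i_k}^Ty_{k+1},$$
and the $c_k$ are now deterministic. By Pythagoras' theorem,
$$c_k^2\le h^2H^2\|P_{i_k}y_{k+1}\|^2=h^2H^2\big(\|y_{k+1}\|^2-\|y_k\|^2\big).$$
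Hence $\sum_kc_k^2\le h^2H^2\|w\|^2$.

Given the past, $\varepsilon_k$ has mean zero and lies in an interval of length one. Hoeffding's lemma bounds the conditional mean of $e^{c_k\varepsilon_k}$ by $e^{c_k^2/8}$, and iterating proves the first claim. Expansion at $w=0$ gives the second moments, and Chernoff's bound gives the tail. Finally, each step of (2) changes $d_k$ by a multiple of a row. □

In particular, the null-space drift described in [3, Prop. 1] does not occur. The tail bound also lets us place the grid inside a floating-point format.

**Corollary 1 (floating-point storage).** *Let the system be consistent with $x_\star\neq0$, and let the format be binary with $p$ significant bits and $u=2^{-p}$. Let $X$ be the power of two with $4\|x_\star\|\le X<8\|x_\star\|$, put $h=uX$, and assume that $h$ and $X$ are representable. Then the iteration (4) satisfies*
$$\mathbb E\|\hat x_t-x_\star\|^2\le(1-\tilde\kappa^{-2})^t\|x_\star\|^2+16nH^2u^2\|x_\star\|^2 .$$
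*With probability at least $1-2nT\exp(-1/(2u^2H^2))$, all components of $\hat x_1,\dots,\hat x_T$ are floating-point numbers.*

*Proof.* The inequality follows from (3), Theorem 1 and the convergence bound of [1]. Every multiple of $h$ in $[-X,X]$ is representable. Since $\|x_k'-x_\star\|\le\|x_\star\|$, we have $\|x_k'\|_\infty\le X/2$. Apply the tail bound with $\lambda=1/(2uH)$ to each component and step. □

No condition on $\tilde\kappa u$ is needed. For the five-point Laplacian in bfloat16, $H^2=20$ and the exponential factor is below $e^{-1600}$.

The next example shows that the gain over coordinatewise SR is a gain in the actual error.

**Proposition 1 (separation).** *Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $n\ge3$, and let $b_i\in h(\mathbb Z+\frac12)$ for all $i$. Coordinatewise SR has $\liminf_tR_t^{1/2}\ge hn^2/23$, while (4) has $\sup_tR_t^{1/2}\le h\sqrt{3n/2}$.*

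*Proof.* Every residual $b_i-a_i^T\hat x_k$ is an odd multiple of $h/2$, and $\|a_i\|^2\in\{5,6\}$. If $|i-j|=1$, row $i$ therefore changes coordinate $j$ by an odd multiple of $h/10$ or $h/12$ before rounding. The rounding variance in that coordinate is at least $11h^2/144$.

Since $p_i\ge5/\|A\|_F^2$, the diagonal matrix $\mathbb E[\delta_k\delta_k^T]$ is at least $\frac{55}{144}h^2\|A\|_F^{-2}I$. By (3) and Lemma 1(a),
$$\liminf_tR_t\ge\frac{55h^2\operatorname{tr}W}{144\|A\|_F^2}\ge\frac{55}{288}h^2\|A^{-1}\|^2\ge\frac{55h^2(n+1)^4}{288\pi^4}\ge\frac{h^2n^4}{23^2}.$$
The second claim is Theorem 1 with $H^2=6$. □

For $n=1000$ the two bounds are above $43\,000h$ and below $39h$. Rounding along the row also reduces the cost of a bias, because the bias now acts like noise in $b$ [9].

**Proposition 2 (few random bits).** *In (4), replace $\operatorname{SR}(\theta_k)$ by any integer $N_k$ with $|\mathbb E[N_k-\theta_k\mid\mathcal G_k]|\le\beta$ and $\operatorname{Var}(N_k\mid\mathcal G_k)\le\nu^2$. Then $R_t^{1/2}\le hH(\nu\sqrt n+\beta\tilde\kappa)$ for all $t$.*

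*Proof.* Split $\delta_k$ into its conditional mean and its centred part, and split $d_k=f_k+g_k$ accordingly in (2). The computation of Lemma 1(b) with $C_i=h^2H^2\nu^2P_i$ gives $\mathbb E\|g_t\|^2\le nh^2H^2\nu^2$. The conditional mean is parallel to $a_{i_k}$ and hence orthogonal to $(I-P_{i_k})f_k$. Thus
$$\mathbb E\|f_{k+1}\|^2\le(1-\tilde\kappa^{-2})\,\mathbb E\|f_k\|^2+h^2H^2\beta^2,$$
and so $\mathbb E\|f_t\|^2\le\tilde\kappa^2h^2H^2\beta^2$. The triangle inequality in $L^2$ completes the proof. □

Rounding $\theta_k$ to nearest has $\nu=0$ and $\beta=\frac12$. For integer rows it therefore achieves an error linear in $\tilde\kappa$ with no random rounding at all.

## 4 Sparse real rows

A line in an irrational direction through a grid point meets no other grid point, but it passes close to many. We use these points as steps.

Let $J_i$ be the support of $a_i$. Suppose that $|J_i|\le s$ for some $s\ge2$, and that $|a_{ij}|\ge\gamma\|a_i\|$ for $j\in J_i$. Put
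$$\tau=\sum_ip_i\sum_{j\in J_i}W_{jj},$$
and fix $K\ge(\tau/n)^{1/2}$. Since $\bar a_i^TW\bar a_i\le\sum_{j\in J_i}W_{jj}$, Lemma 1(a) gives $n\le\tau\le s\tilde\kappa^2$. Thus $K\ge1$, and $K=\tilde\kappa\sqrt{s/n}$ is always admissible. For comparison, Lemma 1(b) bounds the rounding term of coordinatewise SR on $h\mathbb Z^n$ by $\frac14nh^2K^2$.

To avoid exceptional rows we rescale the coordinates once. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[\frac12,1]$, and put $\Gamma=\prod_j\xi_j^{-1}\mathbb Z$. The spacings then lie in $[h,2h]$.

For row $i$, equip the lattice $\Gamma_i=\Gamma\cap\mathbb R^{J_i}$ with the norm
$$\|y\|_{(i)}^2=(\bar a_i^Ty)^2+K^2\|(I-P_i)y\|^2 .$$
Choose linearly independent vectors $z_{i1},\dots,z_{i|J_i|}\in\Gamma_i$ that attain its successive minima. Write $v_k-\hat x_k=h\sum_l\theta_lz_{il}$, and set
$$\hat x_{k+1}=\hat x_k+h\sum_l\operatorname{SR}(\theta_l)\,z_{il},\tag{5}$$
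with independent roundings. This rule is unbiased. Once the vectors $z_{il}$ and the coordinates of $a_i$ in this basis are stored, a step costs $O(s^2)$ operations.

**Theorem 2 (sparse rows).** *Under these assumptions there is a function $\Phi(\xi)$ such that the rule (5) has $R_t\le\Phi(\xi)h^2$ for all $h$, $b$ and $t$, and*
$$\mathbb E_\xi\Phi\le100\,s^3g_s\,\gamma^{-2/s}\,n\,K^{2-2/s},$$
*where $g_2=1+\ln K$ and $g_s=3$ for $s\ge3$.*

*Proof.* Let $\lambda_i$ be the length of a shortest nonzero vector of the dual lattice $\prod_{j\in J_i}\xi_j\mathbb Z$, measured in the dual norm
$$\big((\bar a_i^Ty)^2+K^{-2}\|(I-P_i)y\|^2\big)^{1/2}.$$
We use Banaszczyk's transference theorem [10]: in a $d$-dimensional Euclidean space, the last successive minimum of a lattice times the first minimum of its dual is at most $d$. It gives $\|z_{il}\|_{(i)}\le s/\lambda_i$. For $i=i_k$ it follows that
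$$\mathbb E[\|\delta_k\|_{(i)}^2\mid\mathcal G_k]\le\frac{h^2s^3}{4\lambda_i^2}.$$

Let $I_{J_i}$ be the coordinate projector onto $\mathbb R^{J_i}$. Splitting $\delta_k$ into its parts along and across $a_i$ gives
$$\delta_k\delta_k^T\preceq2\|\delta_k\|_{(i)}^2\,(P_i+K^{-2}I_{J_i}).$$
By Lemma 1(b) we may take
$$\Phi=\frac{s^3}2\sum_ip_i\lambda_i^{-2}\Big(\bar a_i^TW\bar a_i+K^{-2}\sum_{j\in J_i}W_{jj}\Big).$$
The matrix $W$ does not depend on $\xi$. Since $\operatorname{tr}(SW)=n$ and $\tau\le nK^2$,
$$\mathbb E_\xi\Phi\le s^3n\max_i\mathbb E_\xi\lambda_i^{-2}.$$

The dual norm of $y$ is at least $\max\{|\bar a_i^Ty|,\|y\|/K\}$. If $\lambda_i<\epsilon$, there is therefore a nonzero $k\in\mathbb Z^{J_i}$ with
$$\|k\|_\infty<2K\epsilon\qquad\text{and}\qquad\Big|\sum_jk_j\xi_j\bar a_{ij}\Big|<\epsilon.$$
Fix $k$ with $\|k\|_\infty=l$ and an index $j$ with $|k_j|=l$. Conditioning on all other components of $\xi$ shows that the second event has probability at most $4\epsilon/(\gamma l)$. There are at most $2s(3l)^{s-1}$ such vectors $k$. Summing over $l<2K\epsilon$,
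$$\mathbb P(\lambda_i<\epsilon)\le8s\,6^{s-1}K^{s-1}\epsilon^s/\gamma\le(B\epsilon)^s,\qquad B=10\gamma^{-1/s}K^{1-1/s}.$$
Thus $\mathbb P(\lambda_i^{-2}>B^2y)\le y^{-s/2}$ for $y>0$. For $s\ge3$, integration gives $\mathbb E\lambda_i^{-2}\le3B^2$. For $s=2$ we also have $\lambda_i^{-2}\le4K^2\le B^2K$, which gives $\mathbb E\lambda_i^{-2}\le B^2(1+\ln K)$. □

The exponent of $K$ in the root-mean-square error is thus $\frac12$ for two entries per row and $\frac23$ for tridiagonal matrices. It comes from a balance familiar from Dirichlet's approximation theorem. Lattice vectors of length $N$ typically come within $N^{-1/(s-1)}$ of the line. Only this transverse distance is multiplied by $K$, and the two contributions are equal at $N=K^{1-1/s}$.

## 5 A lower bound for all unbiased rules

Let $\Gamma$ be any lattice of covolume at least one. We say that the rows have *no integer relations* if no nonzero vector of the dual lattice $\Gamma^*$ is orthogonal to a row. For $\Gamma=\mathbb Z^n$ this means that the entries of each row are linearly independent over $\mathbb Q$.

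We consider two kinds of random data, and expectations now include the data.

- **(I)** $m>n$ and $b$ is a standard Gaussian vector. Put $q=1-(\text{sum of the }n\text{ largest }p_i)$.
- **(C)** No two rows are parallel or orthogonal, and $b=Ax_\star$ with $x_\star$ standard Gaussian. Put $q=1-\sum_ip_i^2$.

In both cases let $c_q=q^{3/2}/5000$. If the rows have equal length, then $q\ge\frac12$ in case (C), and also in case (I) when $m\ge2n$.

**Lemma 2 (unavoidable noise).** *Assume that the rows have no integer relations, and let $Q\succeq I$ satisfy $\operatorname{tr}(SQ)\le n$. There is $h_0=h_0(A,\Gamma,Q)>0$ such that for $h<h_0$ every unbiased rule satisfies*
$$\frac1T\sum_{k<T}\mathbb E\|\delta_k\|_Q^2\ge c_q\,nh^2\det(Q)^{1/n}.$$
*This holds for all $T\ge1$ in case (I), and for $T=T_0$ in case (C).*

The proof is in Appendix A. It shows that the exact steps equidistribute modulo the grid. Through its earlier decisions a rule can shift its next input, but only along the sampled row, and only by an amount controlled by the noise it has already spent. A volume count shows that such shifts are of little help.

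**Theorem 3 (determinant bound).** *Assume that the rows have no integer relations. There is $h_0=h_0(A,\Gamma)>0$ such that for $h<h_0$ every unbiased rule satisfies*
$$\liminf_{T\to\infty}\bar R_T\ge\tfrac12c_q\,nh^2\det(W)^{1/n}\qquad\text{in case (I)},$$
$$\bar R_{2T_0}\ge\tfrac14c_q\,nh^2\det(W)^{1/n}\qquad\text{in case (C)}.$$

*Proof.* By Lemma 1(a), $Q=W$ is admissible in Lemma 2. Apply the second inequality of Lemma 1(c). □

**Corollary 2 (the exponent is sharp).** *Let $n=s\ge2$ and $0<\epsilon\le1$, and let $A\in\mathbb R^{2s\times s}$ consist of two copies of $\mathbf 1\mathbf 1^T+\epsilon I$. Then Theorem 2 applies with $\gamma=1/(2\sqrt s)$ and $K=\tilde\kappa$, and $\tilde\kappa\to\infty$ as $\epsilon\to0$. For almost every $\xi$ and all sufficiently small $h$, every unbiased rule on the grid of Section 4 has, in case (I),*
$$\liminf_{T\to\infty}\bar R_T\ge\tfrac14c_{1/2}\,s\,h^2\tilde\kappa^{2-2/s}.$$

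*Proof.* The entries of $A$ are at least one, and the rows have equal length at most $2\sqrt s$. Hence $\gamma$ is admissible and $q=\frac12$. Also $\tau=\operatorname{tr}W\le s\tilde\kappa^2$.

The matrix $S$ has the eigenvalue $\tilde\kappa^{-2}=\epsilon^2/(s(s+2\epsilon+\epsilon^2))$ with multiplicity $s-1$, and its remaining eigenvalue is at most one. By Lemma 1(a), $\det(W)^{1/s}\ge\frac12\tilde\kappa^{2-2/s}$. Almost surely the rows have no integer relations with respect to $\prod_j\xi_j^{-1}\mathbb Z$, so Theorem 3 applies. □

Some arithmetic hypothesis is necessary in Theorem 3. Indeed, $\det(W)^{1/n}\ge n/2$ always holds, while Theorem 1 gives $R_t=O(nh^2)$ for bounded $H$. Theorem 3 does not cover biased rules or the limit $t\to\infty$ for consistent systems, and we give no estimate of $h_0$.

## 6 The geometric mean law

The test matrices of [3] have Haar random singular vectors. For random right singular vectors the determinant bound has the right order, with constants independent of the dimension.

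**Theorem 4 (geometric mean law).** *Let $\Gamma=\mathbb Z^n$ and $A=A_0V$, where $A_0$ is fixed and $V$ is Haar distributed on the orthogonal group. The eigenvalues of $W$ do not depend on $V$, and the following statements hold.*

*(a) For $\lambda\ge1$, with probability at least $1-2\lambda^{-n}$ over $V$ there is an unbiased rule such that, for all $h$, $b$ and $T$,*
$$\bar R_T\le49\lambda^2\,nh^2\det(W)^{1/n}.$$

*(b) Almost surely, the lower bounds of Theorem 3 hold in their respective cases.*

*(c) Coordinatewise SR always has $R_t\le\frac14h^2\operatorname{tr}W$. In case (I), for $0<\epsilon<1$ and with probability at least $1-\epsilon$ over $V$, it satisfies, for all sufficiently small $h$,*
$$\liminf_{T\to\infty}\bar R_T\ge\tfrac14c_q^3\epsilon^2h^2\operatorname{tr}W .$$

Part (a) needs a covering estimate. Bounds of this kind are known for uniformly random lattices [11]. We need one for a rotated cubic lattice and prove it in Appendix A by standard methods.

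**Lemma 3.** *Let $W_0\succ0$, let $V$ be Haar distributed, and put $W=V^TW_0V$. For $\lambda\ge1$, with probability at least $1-2\lambda^{-n}$, the covering radius $\varrho$ of $\mathbb Z^n$ in the norm $\|\cdot\|_W$ is at most $7\lambda\sqrt n\det(W)^{1/(2n)}$.*

*Proof of Theorem 4.* The definition of $W$ gives $W=V^TW_0V$, where $W_0$ belongs to $A_0$.

(a) We use Delaunay rounding, the rule behind dual quantization [12]. In the norm $\|\cdot\|_W$, every $v$ lies in a Delaunay cell of $h\mathbb Z^n$. The vertices of this cell lie on a sphere with some centre $c$ and radius $r\le h\varrho$. Choose a random vertex $Y$ with mean $v$. Then
$$\mathbb E\|Y-v\|_W^2=r^2-\|v-c\|_W^2\le h^2\varrho^2.$$
Now apply Lemmas 1(c) and 3.

(b) For fixed $i$ and nonzero $k\in\mathbb Z^n$, the event $a_i^Tk=0$ has probability zero. The other hypotheses of Theorem 3 do not depend on $V$.

(c) The upper bound is Lemma 1(b) with $C_i=\frac14h^2I$. For the lower bound, we first show that few diagonal entries of $W$ are small. The function $\varphi(\alpha)=\mathbb E_Ve^{-\alpha W_{jj}}$ is convex. For a standard Gaussian vector $Z$, Jensen's inequality gives
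$$\varphi(\alpha)\le\mathbb E\varphi(\alpha\|Z\|^2/n)=\det(I+2\alpha W_0/n)^{-1/2}\le(1+2\alpha\operatorname{tr}W/n)^{-1/2}.$$
Put $\vartheta=c_q^2\epsilon^2$ and $\alpha=n/(\vartheta\operatorname{tr}W)$. Then
$$\mathbb P(W_{jj}<\vartheta\operatorname{tr}W/n)\le e\,\varphi(\alpha)\le2\sqrt\vartheta.$$
By Markov's inequality, with probability at least $1-\epsilon$ at most $2c_qn$ indices $j$ have $W_{jj}<\vartheta\operatorname{tr}W/n$.

Let $D_j=h^{-2}T^{-1}\sum_{k<T}\mathbb E\delta_{k,j}^2$, so that $D_j\le\frac14$. Lemma 2 with $Q=I$ gives $\sum_jD_j\ge c_qn$. The exceptional indices contribute at most half of $c_qn$. Since the noise covariance is diagonal,
$$\frac1T\sum_{k<T}\mathbb E\|\delta_k\|_W^2=h^2\sum_jW_{jj}D_j\ge\tfrac12c_q\vartheta h^2\operatorname{tr}W.$$
Lemma 1(c) completes the proof. □

To read the theorem in terms of the singular values $\sigma_1\ge\dots\ge\sigma_n$, fix $m>n$ and take rows of equal length. Then $\mu\le m$, so $W$ is comparable with $S^{-1}$. In case (I) and for small $h$, the root-mean-square rounding errors of coordinatewise SR and of the best rule have the respective orders
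$$\frac{h\|A\|_F}{\sigma_n}\qquad\text{and}\qquad\frac{h\|A\|_F}{(\sigma_1\cdots\sigma_n)^{1/n}}.$$
For geometrically decaying singular values, $\tilde\kappa$ is replaced by $\tilde\kappa^{1/2}$. For a single small singular value it is replaced by $\tilde\kappa^{1/n}$.

## 7 Practical recommendations

The rule intended for direct use is (4).

**Algorithm 1.** Randomized Kaczmarz with a rounded step length

**Require:** $A$, $b$, integer vectors $z_i$ parallel to the rows, spacing $h$, step count $T$

1. $\hat x\leftarrow0$
2. **for** $k=0,\dots,T-1$ **do**
3. draw $i$ with probability $p_i$, and draw $U$ uniformly from $[0,1)$
4. $\theta\leftarrow(b_i-a_i^T\hat x)/(h\,a_i^Tz_i)$ in working precision
5. $\hat x\leftarrow\hat x+h\lfloor\theta+U\rfloor z_i$
6. **end for**
7. **return** $\hat x$

Line 5 is exact in integer arithmetic, and no second vector is stored. If $\theta$ is truncated to $r$ fractional bits, $U$ needs only $r$ bits and Proposition 2 applies with $\beta=2^{-r}$ and $\nu=\frac12$. Thus $r\ge\log_2(\tilde\kappa/\sqrt n)+1$ bits per step at most double the root-mean-square bound of Theorem 1.

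In floating point, a bound on the size of the solution is needed to fix $h$. Corollary 1 improves on the order $\tilde\kappa u\|x_\star\|$ when $H\sqrt n\ll\tilde\kappa$. It is therefore suited to ill-conditioned matrices with short entries, and not to matrices whose entries fill the significand.

The other two rules mainly determine what is possible. The tables for (5) can occupy more memory than a longer iterate would, unless they are shared between rows or right-hand sides. Delaunay rounding requires $W$ and a lattice computation in dimension $n$. We have not optimized the constants, and we report no numerical experiments.

## 8 Conclusions

The factor $\tilde\kappa$ in the floor of stochastically rounded Kaczmarz can be reduced by changing only the joint distribution of the rounding errors. For integer rows it can be replaced by a factor that depends only on the dimension and the lengths of the rows. For sparse real rows with comparable entries, on a randomly scaled grid, its exponent falls to $1-1/s$, up to a logarithm for $s=2$. For randomly rotated rows, the time-averaged rounding term of the best rule is governed by $\det W$ in place of $\operatorname{tr}W$. The last two results are optimal among unbiased rules for Gaussian data and fine grids, in the sense of Theorem 3. The best long-run floor for a consistent system with generic rows remains open.

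## Appendix A. Proofs of Lemmas 2 and 3

We write $\omega_n$ for the volume of the Euclidean unit ball, and use $\omega_n\le(2\pi e/n)^{n/2}$.

**Proof of Lemma 2.** With $i=i_k$, let $\zeta_k=(b_i-a_i^Tx_k')/\|a_i\|$ be the signed length of the exact step. Given the rows $i_0,\dots,i_k$, it is a centred Gaussian variable. Denote its standard deviation by $\varsigma_k$.

*Step 1: the exact steps do not vanish.* We find $\varsigma>0$, depending only on $A$, such that $\mathbb P(\varsigma_k\ge\varsigma)\ge q$ for all $k<T$.

In case (I), $x_k'=L_kb$, where $L_k\in\mathbb R^{n\times m}$ depends on $i_0,\dots,i_{k-1}$. The number $\|a_i\|\varsigma_k$ is the norm of row $i$ of $I-AL_k$. At most $n$ rows of this matrix have norm below $(n+1)^{-1/2}$. Otherwise a principal submatrix of $AL_k$ of order $n+1$ would be at Frobenius distance less than one from the identity. It would then be invertible, although $\operatorname{rank}AL_k\le n$. Hence $\varsigma=(n+1)^{-1/2}/\max_i\|a_i\|$ works for every $k$.

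In case (C), $\zeta_k=\bar a_i^T\Pi_kx_\star$ with $\Pi_k=(I-P_{i_{k-1}})\cdots(I-P_{i_0})$. Since no two rows are orthogonal, $I-P_l$ maps $a_j^\perp$ bijectively onto $a_l^\perp$ for all $j,l$. Thus $\Pi_k$ has range $a_{i_{k-1}}^\perp$ for $k\ge1$. Since no two rows are parallel, $\varsigma_k>0$ unless $i_k=i_{k-1}$. Also $\varsigma_0=1$. Let $\varsigma$ be the least of the finitely many positive values of $\varsigma_k$ with $k<T_0$.

*Step 2: equidistribution.* Put $L=\lceil2\sqrt{n/q}\,\rceil$, and define $r>0$ by
$$L\,\omega_n(2r)^n\det(Q)^{-1/2}=\tfrac14 .$$
Let $\mathcal C_i\subset\mathbb R^n/\Gamma$ be the image of the closed $r$-neighbourhood, in the norm $\|\cdot\|_Q$, of the segment
$$\{\alpha\bar a_i:\ |\alpha|\,\|\bar a_i\|_Q\le Lr\}.$$
This neighbourhood is covered by $L$ balls of radius $2r$. Since $\Gamma$ has covolume at least one, $\mathcal C_i$ is a closed set of normalized Haar measure at most $\frac14$.

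Given the rows, the Fourier coefficient of the law of $\zeta_k\bar a_i/h$ modulo $\Gamma$ at $y\in\Gamma^*$ is
$$\exp\big(-2\pi^2(\varsigma_k/h)^2(y^T\bar a_i)^2\big).$$
For $y\ne0$ this tends to zero as $\varsigma_k/h\to\infty$, because there are no integer relations. The law therefore converges weakly to Haar measure. By the portmanteau theorem, it gives $\mathcal C_i$ mass at most $\frac12$ once $\varsigma_k/h$ exceeds a threshold depending only on $A$, $\Gamma$ and $Q$. With Step 1, there is $h_0>0$ such that
$$\mathbb P\big(\zeta_k\bar a_{i_k}/h\notin\mathcal C_{i_k}\big)\ge q/2\qquad(h<h_0,\ k<T).\tag{6}$$
This event does not involve the rounding rule.

*Step 3: steering is limited.* Put $N=h^{-2}T^{-1}\sum_{k<T}\mathbb E\|\delta_k\|_Q^2$, and suppose that $N<qr^2/4$. By (2) and unbiasedness,
$$\mathbb E\|d_{k+1}\|^2=\mathbb E\|d_k\|^2-\mathbb E(\bar a_{i_k}^Td_k)^2+\mathbb E\|\delta_k\|^2 .$$
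Summing over $k$ and using $Q\succeq I$ gives $T^{-1}\sum_{k<T}\mathbb E(\bar a_{i_k}^Td_k)^2\le Nh^2$. Also $\mathbb E\|\bar a_{i_k}\|_Q^2=\operatorname{tr}(SQ)\le n$. The Markov and Cauchy–Schwarz inequalities yield
$$\frac1T\sum_{k<T}\mathbb P\big(|\bar a_{i_k}^Td_k|\,\|\bar a_{i_k}\|_Q>Lrh\big)\le\frac{\sqrt{Nn}}{Lr}\le\frac q4.\tag{7}$$

Now $v_k=\hat x_k+(\zeta_k-\bar a_i^Td_k)\bar a_i$, and both $\hat x_k$ and $\hat x_{k+1}$ lie in $h\Gamma$. If the event in (6) occurs and the event in (7) does not, then $v_k$ is at $Q$-distance more than $rh$ from $h\Gamma$. In that case $\|\delta_k\|_Q>rh$. Averaged over $k<T$, this has probability at least $q/4$. Hence $N\ge qr^2/4$, a contradiction.

We have shown that $N\ge qr^2/4$. Since $L\le3\sqrt{n/q}$ and $n\ge2$,
$$(4L)^{2/n}\le(144n/q)^{1/n}\le17q^{-1/2}.$$
The definition of $r$ now gives $r^2\ge\sqrt q\,n\det(Q)^{1/n}/(136\pi e)$. Since $544\pi e<5000$, the lemma follows. □

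**Proof of Lemma 3.** By scaling we may assume $\det W=1$. Put $\mathcal L=W^{1/2}\mathbb Z^n$, so that $\varrho$ is the Euclidean covering radius of $\mathcal L$. The dual vectors have squared lengths $|k|_*^2=k^TW^{-1}k$ with $k\in\mathbb Z^n$. Let $\alpha=49\lambda^2$.

*Step 1: short integer vectors.* For a uniformly distributed unit vector $\theta$,
$$\mathbb P(\theta^TW_0^{-1}\theta\le\epsilon^2)\le\epsilon^n.$$
Indeed, the sector of the unit ball over this event lies in an ellipsoid of volume $\epsilon^n\omega_n$. There are at most $\omega_n(3\sqrt n/2)^n\le7^n$ integer vectors with $\|k\|\le\sqrt n$. Taking $\epsilon=1/(7\lambda)$, we find that with probability at least $1-\lambda^{-n}$ all of them satisfy $\alpha|k|_*^2\ge\|k\|^2$.

*Step 2: long integer vectors.* The function $\psi(r)=\mathbb E\exp(-\alpha r^2\theta^TW_0^{-1}\theta)$ is decreasing on $[0,\infty)$. If $\|k\|>\sqrt n$, every $x$ in the unit cube centred at $k$ has $\|x\|\le\frac32\|k\|$. Therefore
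$$\mathbb E\sum_{\|k\|>\sqrt n}e^{-\alpha|k|_*^2}\le\int_{\mathbb R^n}\psi\big(\tfrac23\|x\|\big)\,dx=\Big(\frac{9\pi}{4\alpha}\Big)^{n/2}\le(0.38/\lambda)^n.$$
By Markov's inequality and $n\ge2$, the sum is at most $e^{-1}$ with probability at least $1-\lambda^{-n}$. On the events of Steps 1 and 2 we obtain, for all $y\ge1$,
$$\ln\sum_{k\in\mathbb Z^n}e^{-\alpha y|k|_*^2}\le\ln\big((1+3e^{-y})^n+e^{-y}\big)\le4ne^{-y}.\tag{8}$$

*Step 3: heat flow.* We use the entropy argument of [13]. Let $\phi_t$ be the density of $\sqrt{2t}\,Z$ modulo $\mathcal L$, where $Z$ is standard Gaussian. Densities and integrals refer to normalized Haar measure on $\mathbb R^n/\mathcal L$. Then $\partial_t\phi_t=\Delta\phi_t$, and $\phi_t\to1$ uniformly as $t\to\infty$.

Put $E(t)=\int\phi_t\ln\phi_t\ge0$. We have $-E'(t)=\int\|\nabla\phi_t\|^2/\phi_t$. By the Jensen inequality and Parseval's identity,
$$E(t)\le\ln\int\phi_t^2=\ln\sum_ke^{-8\pi^2t|k|_*^2}.$$
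With $t_0=\alpha/(8\pi^2)$, (8) gives $E(yt_0)\le4ne^{-y}$ for $y\ge1$.

The function $f(x)=\operatorname{dist}(x,\mathcal L)$ is $1$-Lipschitz, so
$$\frac d{dt}\int f\phi_t=-\int\nabla f\cdot\nabla\phi_t\le\int\|\nabla\phi_t\|\le\sqrt{-E'(t)}.$$
By Cauchy–Schwarz, $\int f\phi_{2t}-\int f\phi_t\le\sqrt{tE(t)}$. Also $\int f\phi_{t_0}\le\sqrt{2nt_0}$. Summing over $t=2^jt_0$,
$$\int f\le\sqrt{nt_0}\,\Big(\sqrt2+2\sum_{j\ge0}2^{j/2}e^{-2^{j-1}}\Big)\le3.5\,\lambda\sqrt n .$$
Finally, as in [14], integrating $f(x)\le f(x-w)+f(w)$ over $w$ shows that $\varrho=\max f\le2\int f\le7\lambda\sqrt n$. □
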